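# Online Conformal Prediction with Exact Group Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage is the promise that makes a prediction set usable, and in many applications it is owed to each of several overlapping groups. Existing online algorithms keep this promise only in the limit: after $T$ rounds, a group may be short by an order of $\sqrt T$ covered points. In this paper, we determine the cost of allowing no shortfall at all. We require the empirical coverage of each of $N$ groups to be at least $1-\alpha$ at every time and on every sequence, and we measure regret by the cumulative squared error of the conditional coverage on i.i.d. data. We prove that the minimax regret is
$$\alpha(1-\alpha)(k+p)\log T\pm O(\log\log T).$$
The constant has two parts: **1)** the number $k$ of score distributions to be learned, which is present even without the constraint, and **2)** an exponent $p\in[1,N]$, given by the first Dirichlet eigenvalue of a spherical polytope whose angles encode the overlaps between the groups. One algorithm attains this regret without knowing the horizon or the distribution. The exponent is $N$ for disjoint groups, but only $O(\log N)$ when every group has constant mass.

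## 1 Introduction

Predictive models in medicine, lending and forecasting are often required to return a set that contains the outcome a fraction $1-\alpha$ of the time. Coverage on average over a population can hide poor coverage on a part of it. The requirement is therefore commonly imposed on a list of groups, defined for instance by age, sex and region, and these groups intersect. An auditor may examine any group at any time, and need not accept a statistical model of the data. Returning the set of all outcomes passes every such audit, but is useless. The question is how close to the ideal sets one can stay while being certain to pass.

Online conformal prediction, introduced in its adversarial form by [12], controls empirical coverage on arbitrary sequences. Guarantees for intersecting groups have been obtained through multicalibration [14, 6], gradient methods [17, 3] and parameter-free learning [7]. All of these bounds allow the number of covered points in a group to fall below its target by an amount of order $\sqrt T$ or more.

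A second line of work asks for adversarial coverage together with convergence to the ideal sets on stochastic data. For marginal coverage, the decaying step sizes of [1] allow a shortfall of order $T^{1/2+\epsilon}$ and give a cumulative squared error of order $T^{1/2-\epsilon}$. Guarantees of both kinds for linear quantile models appear in [4]. The closest works to ours are [13], which studies how far a marginal long-run coverage constraint forces an algorithm to depart from an i.i.d. oracle, and [16], which studies the price of hard coverage constraints. We do not claim the case of a single constraint as new. For intersecting groups, a decision made for one group also changes the record of the others. To our knowledge, even the order of the optimal cost has been open in this case.

In this paper, we determine that cost, including its leading constant. Section 2 states the problem. In Section 3, we give a simple algorithm, *barrier conformal prediction* (BCP), which never under-covers a group. For every sequence of group memberships, it pays at most about $\alpha(1-\alpha)N\log T$ for this guarantee. In Section 4, we show that overlap makes the guarantee cheaper. A second algorithm, *harmonic conformal prediction* (HCP), replaces $N$ by the exponent $p$ of a cone associated with the groups. It can also be made to limit over-coverage to $\widetilde O(\sqrt T)$ points on every sequence. In Section 5, we prove that no algorithm has a smaller constant. In Section 6, we bound $p$ and evaluate it for several families of groups.

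Our proofs use several known techniques. Adjusting the level of a conformal predictor is due to [12], and nonlinear feedback on the running coverage error appears in [2]. The independence of conformal ranks is the basis of [20, 21]. Taking a safe action when a budget is low, and counting such rounds by examining the last one, are techniques from conservative bandits [22, 15]. Keeping a process in a domain with the gradient of the logarithm of a harmonic function is Doob's transform; see [11] for its role in control and [10] for random walks in cones.

## 2 Problem Formulation

We first describe the protocol and the measure of regret, and then the coverage constraint.

### 2.1 Online Conformal Prediction

At round $t$, the learner observes a vector $g_t\in\{0,1\}^N$ of group memberships and a *stratum* $z_t\in\{1,\dots,k\}$. It chooses a threshold $q_t\in[-\infty,\infty]$, possibly at random, and then observes the nonconformity score $s_t\in\mathbb R$ of the true outcome. The round is *covered* if $s_t\le q_t$. The thresholds $+\infty$ and $-\infty$ correspond to the full and the empty prediction set. We fix $\alpha\in(0,1/2]$ and write $\sigma^2=\alpha(1-\alpha)$.

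Our coverage guarantees need no assumptions. Regret is measured under the following one.

**Assumption 1.** *Given the sequence $(g_t,z_t)_{t\ge1}$, the scores are independent and $s_t$ has distribution function $F_{z_t}$, where $F_1,\dots,F_k$ are continuous and unknown.*

The probability that the set issued at round $t$ covers, given the past and the set itself, is $F_{z_t}(q_t)$. The ideal threshold makes it $1-\alpha$. We define the regret as
$$R_T=\mathbb E\sum_{t=1}^T\big(F_{z_t}(q_t)-(1-\alpha)\big)^2. \tag{1}$$
From Section 4 on, we also use a model for the groups.

**Assumption 2.** *The pairs $(g_t,z_t)$ are i.i.d. from an unknown law $\mu$, under which every group and every stratum has positive probability.*

### 2.2 Exact Group Coverage

Define
$$e_t=\mathbf 1\{s_t\le q_t\}-(1-\alpha)\in\{\alpha,\alpha-1\},\qquad W_t=\sum_{i=1}^te_ig_i .$$
We call $W_{t,j}$ the *surplus* of group $j$. It is nonnegative exactly when at least a fraction $1-\alpha$ of the members of that group seen so far have been covered. Checking the two values of $e_t$ gives the identity
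$$e_t^2=\sigma^2+(2\alpha-1)e_t. \tag{2}$$

**Definition 1 (Exact Validity).** *An algorithm is exactly valid if $W_{t,j}\ge0$ for all $t$ and $j$, on every sequence $(g_t,z_t,s_t)_{t\ge1}$ and for every outcome of its own randomization.*

Our goal is to minimize (1) among exactly valid algorithms.

**Remark 1.** With $k=1$, the score is independent of the groups. If the strata are the distinct values of $g_t$, then Assumptions 1 and 2 include every i.i.d. stream with atomless scores in which all groups occur. The regret also controls the pinball loss. Suppose each $F_z$ is supported on $[0,1]$ with density at least $\lambda$, and thresholds are clipped to $[0,1]$. The excess pinball loss of $q$ over the true quantile $q^*$ is then $\int_{q^*}^q(F_z(x)-1+\alpha)\,dx\le(F_z(q)-1+\alpha)^2/(2\lambda)$.

## 3 A Barrier Algorithm for Exact Coverage

Both of our algorithms choose a *margin* $u_t\in[0,\alpha]$ and issue a conformal set at level $1-\alpha+u_t$. The margin $u_t=\alpha$ gives the full set. In BCP, each group that contains the current point contributes a margin inversely proportional to its surplus. We use the convention $1/0=\infty$.

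> **Algorithm 1: BCP**
>
> **Input:** $\alpha$. **Initialize:** $W_0=0$.
>
> For $t=1,2,\dots$:
> 1. Observe $(g_t,z_t)$ and set $u_t=\min\big\{\alpha,\ \sum_{j:\,g_{t,j}=1}\sigma^2/W_{t-1,j}\big\}$.
> 2. Issue the threshold $q_t$ defined by (3).
> 3. Observe $s_t$ and set $W_t=W_{t-1}+e_tg_t$.

### 3.1 Construction of the Thresholds

Let $n_t$ be the number of earlier rounds in stratum $z_t$. Let $s_{(1)}\le\dots\le s_{(n_t)}$ be their scores, and put $s_{(0)}=-\infty$ and $s_{(n_t+1)}=+\infty$. We draw $\xi_t$ uniformly from $[0,1)$ and set
$$\kappa_t=\big\lfloor(1-\alpha+u_t)(n_t+1)+\xi_t\big\rfloor,\qquad q_t=s_{(\kappa_t)}. \tag{3}$$
The next proposition separates the cost of learning the distributions from the cost of the margins. Let $\mathcal H_t$ be the $\sigma$-field generated by $(g_i,z_i,e_i)_{i\le t}$.

**Proposition 1.** *Suppose that Assumption 1 holds, that $u_t\in[0,\alpha]$ is determined by $\mathcal H_{t-1}$ and $(g_t,z_t)$, and that $q_t$ is given by (3). Then $\mathbb E[e_t\mid\mathcal H_{t-1},g_t,z_t]=u_t$, and*
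$$R_T\le k\sigma^2\log(T+1)+\frac k2+\mathbb E\sum_{t=1}^Tu_t^2 .$$

*Proof.* Condition on $(g_t,z_t)_{t\ge1}$. Let $r_t$ be one plus the number of earlier scores in stratum $z_t$ that are smaller than $s_t$. Round $t$ is covered if and only if $r_t\le\kappa_t$. By induction, $\kappa_t$ is therefore a function of $r_1,\dots,r_{t-1}$ and $\xi_1,\dots,\xi_t$.

In an i.i.d. sample from a continuous law, the ordering permutation is uniform and independent of the order statistics. Moreover, different strata are independent. Given $r_1,\dots,r_{t-1}$ and $\xi_1,\dots,\xi_t$, and writing $x=\kappa_t/(n_t+1)$, we thus have two facts.

- The rank $r_t$ is uniform on $\{1,\dots,n_t+1\}$, so the round is covered with probability $x$.
- $F_{z_t}(q_t)$ is distributed as the $\kappa_t$-th order statistic of $n_t$ uniform variables. Its mean is $x$ and its variance is $x(1-x)/(n_t+2)$. These formulas also hold for $\kappa_t\in\{0,n_t+1\}$.

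Over $\xi_t$, the variable $x$ has mean $v=1-\alpha+u_t$ and variance at most $1/(4(n_t+1)^2)$. This proves the first claim. Since $v\ge1-\alpha\ge1/2$, the mean of $x(1-x)$ is at most $v(1-v)\le\sigma^2$. Round $t$ therefore contributes at most
$$\mathbb Eu_t^2+\frac1{4(n_t+1)^2}+\frac{\sigma^2}{n_t+2}$$
to the regret. Within each stratum, the last two terms sum to at most $\pi^2/24+\sigma^2\log(T+1)$. ∎

### 3.2 Regret Analysis of BCP

It remains to bound the squared margins. We charge them to the growth of the logarithms of the surpluses, beginning with one group.

**Lemma 2.** *Let $w>0$, $a=\min\{\alpha,\sigma^2/w\}$ and $u\in[a,\alpha]$. If $e\in\{\alpha,\alpha-1\}$ has mean $u$, then*
$$2\sigma^2\,\mathbb E\log(1+e/w)\ge ua .$$

*Proof.* If $w\le1-\alpha$, then $u=a=\alpha$ and $e=\alpha$ almost surely. The left side is at least $2\sigma^2\log\frac1{1-\alpha}\ge2\sigma^2\alpha\ge\alpha^2$.

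If $w>1-\alpha$, the expectation equals
$$\psi(u)=(1-\alpha+u)\log\Big(1+\frac\alpha w\Big)+(\alpha-u)\log\Big(1-\frac{1-\alpha}w\Big).$$
This function is affine, and $\psi(0)\le0$ by Jensen's inequality. Hence $\psi(u)\ge(u/a)\psi(a)$. For $a=\sigma^2/w$, we have $1-\alpha+a=(1-\alpha)(1+\alpha/w)$ and $\alpha-a=\alpha(1-(1-\alpha)/w)$. Thus $\psi(a)$ is the Bernoulli divergence $\mathrm{kl}(\alpha-a\,\|\,\alpha)$. On $(0,\alpha]$, the second derivative of $\mathrm{kl}(\cdot\,\|\,\alpha)$ is $1/(x(1-x))\ge1/\sigma^2$. It follows that $\psi(a)\ge a^2/(2\sigma^2)$. ∎

**Theorem 3.** *BCP is exactly valid. Under Assumption 1, for every sequence of groups and strata and every $T$,*
$$R_T\le k\sigma^2\log(T+1)+N\sigma^2\log\frac{NT(1+2\log T)}{\alpha}+\frac k2+N\alpha^2 .$$

*Proof.* If the current point belongs to a group with surplus at most $1-\alpha$, then $u_t=\alpha$ and the point is covered. Otherwise, all of its groups keep a positive surplus even after a miss. This proves exact validity. It also shows that a surplus is positive from the first appearance of its group onward.

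Let $\Lambda_t=\sum_j\log(W_{t,j}/\alpha)$, where the sum is over the groups that have appeared by round $t$. There are at most $N$ rounds in which some group appears for the first time. In these rounds $u_t=\alpha$, the new terms of $\Lambda$ are zero, and the old terms do not decrease.

In any other round, put $a_j=\min\{\alpha,\sigma^2/W_{t-1,j}\}$ for each group of the current point. Then $a_j\le u_t\le\sum_ia_i$ for each such $j$, and Lemma 2 gives
$$2\sigma^2\,\mathbb E[\Lambda_t-\Lambda_{t-1}\mid\mathcal H_{t-1}]\ge u_t\sum_ja_j\ge u_t^2 .$$
Hence $U=\mathbb E\sum_{t\le T}u_t^2$ satisfies $U\le N\alpha^2+2\sigma^2\mathbb E\Lambda_T$.

Since $W_{T,j}\le\alpha T$, we first obtain $U\le\alpha N(1+2\log T)$. Next, $\mathbb EW_{T,j}\le\sum_t\mathbb Eu_t\le\sqrt{TU}$. By Jensen's inequality, $2\mathbb E\Lambda_T\le N\log(NT(1+2\log T)/\alpha)$. Proposition 1 completes the proof. ∎

**Remark 2.** The bound has no dependence on the frequencies of the groups or on the densities of the scores. Section 5 shows that its leading term, $(k+N)\sigma^2\log T$, is optimal for disjoint groups. When groups overlap, one covered point raises several surpluses, and a smaller constant is possible.

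## 4 Overlapping Groups

In this section, we define the exponent $p$, present HCP, and bound its regret.

### 4.1 The Cone Exponent

Call a matrix *admissible* if it has a positive diagonal and equals $\mathbb E[gg^\top]$ for some random $g\in\{0,1\}^N$. For an admissible $\Sigma$, let $\mathcal V$ be its range and $m$ its rank. We allow $m<N$, since natural families of groups are often linearly dependent. All derivatives and matrix powers are taken within $\mathcal V$, and $|\cdot|$ is the Euclidean norm. Define
$$d(w)=\min_jw_j,\qquad\mathcal K=\{w\in\mathcal V:\ d(w)>0\}.$$
The cone $\mathcal K$ is nonempty, because it contains $\mathbb Eg$. Let $B$ be a Brownian motion with covariance $\Sigma$ started at $0$, and let
$$S_t(w)=\mathbb P(w+B_s\in\mathcal K\text{ for all }s\le t).$$

If $m\ge2$, let $\lambda_1$ be the first Dirichlet eigenvalue of the spherical Laplacian on the intersection of $\Sigma^{-1/2}\mathcal K$ with the unit sphere of $\mathcal V$. The *cone exponent* $p=p(\Sigma)$ is the positive root of
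$$p(p+m-2)=\lambda_1 .$$
If $m=1$, we set $p=1$. The following result is the classical asymptotics of exit times from cones [9, 5], applied to $\Sigma^{-1/2}\mathcal K$. For $m=1$, it follows from the reflection principle.

**Proposition 4.** *There is a smooth function $h=h_\Sigma>0$ on $\mathcal K$, homogeneous of degree $p$, such that $\operatorname{tr}(\Sigma\nabla^2h)=0$ and $t^{p/2}S_t(w)\to h(w)$ as $t\to\infty$ for every $w\in\mathcal K$.*

Write $\phi=\log h$. Homogeneity and harmonicity give
$$\langle\nabla\phi(w),w\rangle=p,\qquad\operatorname{tr}(\Sigma\nabla^2\phi)=-\nabla\phi^\top\Sigma\nabla\phi. \tag{4}$$
We need four more properties, which are proved in Appendix A.

**Lemma 5.** *Let $\Sigma$ be admissible and $w\in\mathcal K$.*

*(a) If $v\in\mathcal V$ has nonnegative coordinates, then $h(w+v)\ge h(w)$.*

*(b) For $a=1,2,3$, we have $\|\nabla^a\phi(w)\|\le C\,d(w)^{-a}$. Here $C$ depends only on $N$ and an upper bound on the condition number of $\Sigma$ on $\mathcal V$.*

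*(c) For every $j$, we have $(\Sigma\nabla\phi(w))_j\ge\Sigma_{jj}/w_j$.*

*(d) If $\Sigma'$ is admissible and $\Sigma/2\preceq\Sigma'\preceq2\Sigma$, then $|p(\Sigma')-p(\Sigma)|\le C\|\Sigma'-\Sigma\|$, where $C$ depends only on $\Sigma$.*

Part (c) is the essential one, and it relies on the entries of $\Sigma$ being nonnegative. It says that the margin $\sigma^2\langle\nabla\phi(w),g\rangle$ pushes each surplus up, on average, at least as strongly as the single-group margin $\sigma^2g_j/w_j$ would.

### 4.2 The HCP Algorithm

HCP estimates $\Sigma=\mathbb E[g_tg_t^\top]$ in epochs. Let $t_i=2^{2^i}$ for $i\ge0$, so that $t_{i+1}=t_i^2$. Epoch $i$ consists of the rounds $t_i<t\le t_{i+1}$.

> **Algorithm 2: HCP**
>
> **Input:** $\alpha$. **Initialize:** $W_0=0$, and use $u_t=\alpha$ in rounds $1$ and $2$.
>
> At the start of epoch $i$, set $\Sigma_i=t_i^{-1}\sum_{t\le t_i}g_tg_t^\top$. If $\Sigma_i$ is admissible, set $\phi_i=\log h_{\Sigma_i}$.
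>
> For each round $t$ of epoch $i$:
> 1. Observe $(g_t,z_t)$. Call the round *regular* if $\Sigma_i$ is admissible, its range contains $g_t$ and $W_{t-1}$, and $d(W_{t-1})\ge i+2$.
> 2. In a regular round, set $u_t=\min\{\alpha,\ \sigma^2\langle\nabla\phi_i(W_{t-1}),g_t\rangle\}$. Otherwise, *fall back* to $u_t=\alpha$.
> 3. Issue the threshold (3), observe $s_t$, and set $W_t=W_{t-1}+e_tg_t$.

Lemma 5(a) ensures that $u_t\ge0$. A fallback round is always covered. In a regular round, every surplus is at least $2$ and loses less than $1$. Hence HCP is exactly valid, however poor its estimates are.

### 4.3 Regret Analysis of HCP

We now work under Assumptions 1 and 2. Let $p=p(\Sigma)$, $\nu=\mathbb Eg_t$ and $\nu_{\min}=d(\nu)$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\alpha$ and $\mu$. They may change from line to line.

Put $\epsilon_i=t_i^{-1/4}$, and let $i_0$ be a sufficiently large constant. Epoch $i$ is *good* if $i\ge i_0$ and $\|\Sigma_i-\Sigma\|\le\epsilon_i$. This event, denoted $G_i$, belongs to $\mathcal H_{t_i}$. Hoeffding's inequality, applied to each entry, gives
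$$\mathbb P(G_i^c)\le C\exp(-c\sqrt{t_i})\quad\text{for all }i. \tag{5}$$

Almost surely, all $g_t$ lie in $\mathcal V$. For large $i_0$, a good epoch therefore has $\Sigma/2\preceq\Sigma_i\preceq2\Sigma$. In such an epoch, $\Sigma_i$ is admissible with the same cone $\mathcal K$, and a round is regular exactly when $d(W_{t-1})\ge i+2$. The constants in Lemma 5 are uniform over these matrices. By part (b), for large $i_0$ the clipping at $\alpha$ in step 2 is inactive in good epochs.

We measure closeness to the boundary by the bounded function
$$L(w)=\sum_{j=1}^N(1+w_j)^{-1/2}\le N,$$
and we write $|w|_*^2=w^\top\Sigma^{-1}w$ for $w\in\mathcal V$.

**Lemma 6.** *Let $t$ be a round of a good epoch $i$. Write $w=W_{t-1}$, $d=d(w)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$. Then*
$$\mathbb E_tL(W_t)\le L(w)-c(1+d)^{-5/2}. \tag{6}$$
*If the round is regular, then also*
$$(1-C\epsilon_i)\,\mathbb E_tu_t^2\le2\sigma^2\,\mathbb E_t[\phi_i(W_t)-\phi_i(w)]+C(1+d)^{-5/2}, \tag{7}$$
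$$\mathbb E_t|W_t|_*^2\le|w|_*^2+C. \tag{8}$$

*Proof.* In a fallback round, no coordinate decreases, and the smallest one increases by $\alpha$ with probability at least $\nu_{\min}$. The mean decrease of $L$ is at least $\frac12\alpha\nu_{\min}(2+d)^{-3/2}$, which gives (6).

Now consider a regular round. Given $g_t$, the variable $e_t$ has mean $u_t=\sigma^2\langle\nabla\phi_i(w),g_t\rangle=O(1/d)$. By (2), its second moment is $\sigma^2+O(1/d)$. All coordinates are at least $d/2$ on the segment from $w$ to $W_t$.

Let $f$ be a function with $\|\nabla^af(y)\|\le C\,d(y)^{-\gamma-a}$ on $\mathcal K$ for $a=1,2,3$. We expand $f$ to second order at $w$, average over $e_t$ and $g_t$, and replace $\Sigma$ by $\Sigma_i$. This gives
$$\mathbb E_tf(W_t)-f(w)=\sigma^2\nabla\phi_i^\top\Sigma_i\nabla f+\frac{\sigma^2}2\operatorname{tr}(\Sigma_i\nabla^2f)+O\big((\epsilon_i+1/d)\,d^{-2-\gamma}\big). \tag{9}$$

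Take $f=L$ and $\gamma=1/2$. By Lemma 5(c), the first two terms of (9) are at most
$$\sigma^2\sum_j(\Sigma_i)_{jj}\Big(-\frac12+\frac38\Big)(1+w_j)^{-5/2}\le-\frac{\sigma^2\nu_{\min}}{16}(1+d)^{-5/2}.$$
Since $d\ge i+2$, the remainder is at most half of this in absolute value when $i_0$ is large. This proves (6).

Take $f=\phi_i$ and $\gamma=0$, and let $Q=\nabla\phi_i^\top\Sigma_i\nabla\phi_i$. By (4), the first two terms of (9) sum to $\sigma^2Q/2$. On the other hand,
$$\mathbb E_tu_t^2=\sigma^4\nabla\phi_i^\top\Sigma\nabla\phi_i=\sigma^4Q+O(\epsilon_id^{-2}).$$
Therefore $\mathbb E_tu_t^2\le2\sigma^2\mathbb E_t[\phi_i(W_t)-\phi_i(w)]+C\epsilon_id^{-2}+Cd^{-3}$. For the smallest coordinate $j$, the Cauchy–Schwarz inequality and Lemma 5(c) give
$$Q\ge\frac{(\Sigma_i\nabla\phi_i)_j^2}{(\Sigma_i)_{jj}}\ge\frac{\nu_{\min}}{2d^2}.$$
Since $\mathbb E_tu_t^2\ge\sigma^4Q/2$, we have $d^{-2}\le C\,\mathbb E_tu_t^2$, and (7) follows.

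Finally, $|W_t|_*^2-|w|_*^2=2e_tg_t^\top\Sigma^{-1}w+O(1)$. Its conditional mean is $2\sigma^2\langle\nabla\phi_i(w),w\rangle+O(1)=2\sigma^2p(\Sigma_i)+O(1)$. By Lemma 5(d), this proves (8). ∎

We enlarge $i_0$ if necessary, so that the factor $1-C\epsilon_i$ in (7) is at least $1/2$. Call a round *exceptional* unless it is a regular round of a good epoch. In particular, every fallback round is exceptional.

**Theorem 7.** *The expected number of exceptional rounds over the infinite horizon is finite. Moreover, for all $i\ge0$ and $T\ge1$,*
$$\mathbb EL(W_{t_i})\le Ct_i^{-1/4},\qquad\mathbb E|W_T|^2\le CT. \tag{10}$$

*Proof.* Suppose $\mathbb P(G_i)>0$, and let $\ell_n=\mathbb E[L(W_{t_i+n})\mid G_i]$ for $0\le n\le t_{i+1}-t_i$. We have $(1+d(w))^{-1/2}\ge L(w)/N$, so (6) and Jensen's inequality give $\ell_n\le\ell_{n-1}-c\ell_{n-1}^5$. By convexity of $x^{-4}$, this implies $\ell_n^{-4}\ge\ell_{n-1}^{-4}+4c$. Hence $\ell_n\le(4cn)^{-1/4}$. Since $t_{i+1}-t_i\ge t_{i+1}/2$, we get
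$$\mathbb EL(W_{t_{i+1}})\le Ct_{i+1}^{-1/4}+N\,\mathbb P(G_i^c).$$
This bound is trivial if $\mathbb P(G_i)=0$. Together with (5), it proves the first part of (10).

Summing (6) over epoch $i$ now gives
$$\mathbb E\Big[\mathbf 1_{G_i}\sum_{t_i<t\le t_{i+1}}(1+d(W_{t-1}))^{-5/2}\Big]\le Ct_i^{-1/4}. \tag{11}$$
Each fallback round of a good epoch contributes at least $(i+3)^{-5/2}$ to this sum. The expected number of exceptional rounds in epoch $i$ is thus at most
$$C(i+3)^{5/2}t_i^{-1/4}+t_{i+1}\mathbb P(G_i^c),$$
which is summable in $i$.

An exceptional round $t\le T$ increases $|W|_*^2$ by at most $CT$. All other rounds satisfy (8). This proves the second part of (10). ∎

We can now bound the regret.

**Theorem 8.** *HCP is exactly valid. Under Assumptions 1 and 2, for all continuous $F_1,\dots,F_k$ and all $T\ge16$,*
$$R_T\le(k+p)\,\sigma^2\log T+C\log\log T,$$
*where $C$ depends only on $\alpha$ and $\mu$.*

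*Proof.* Fix an epoch with $t_i<T$, and let $T_i=\min\{T,t_{i+1}\}$. On $G_i$, write $p_i=p(\Sigma_i)$ and define
$$\Phi(w)=\max\{\phi_i(w)-\phi_i(\nu),\,0\}\quad\text{for }w\in\mathcal K,$$
with $\Phi=0$ on the boundary of $\mathcal K$.

Coordinatewise, $d(w)\nu\le w\le(|w|/\nu_{\min})\nu$. By Lemma 5(a) and homogeneity, $\phi_i(w)-\phi_i(\nu)$ lies between $p_i\log d(w)$ and $p_i\log(|w|/\nu_{\min})$. It follows that
$$p_i\log(1+d(w))-C\le\Phi(w)\le p_i\log(1+|w|)+C. \tag{12}$$
It also follows that the truncation at zero is inactive when $d(w)\ge1$. So $\Phi$ and $\phi_i$ have the same increment in a regular round. In a fallback round, $\Phi$ does not decrease.

Let $D_i=\log(1+|W_{T_i}|)-\log(1+d(W_{t_i}))$. We always have $|D_i|\le C\log t_i$. By (12), Lemma 5(d), and the boundedness of $\epsilon_i\log t_i$,
$$\Phi(W_{T_i})-\Phi(W_{t_i})\le pD_i+C\quad\text{on }G_i .$$
Since $-\log(1+d(w))\le2\log L(w)$, Jensen's inequality and (10) give
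$$\mathbb ED_i\le\tfrac12\log T_i-\tfrac12\log t_i+C .$$
By (5), the same bound holds for $\mathbb E[\mathbf 1_{G_i}D_i]$.

Let $U_i$ be the expected sum of $u_t^2$ over the non-exceptional rounds in $(t_i,T_i]$. Summing (7) and using (11), we obtain
$$(1-C\epsilon_i)U_i\le p\sigma^2\log(T_i/t_i)+C .$$
Because $\epsilon_i\log(T_i/t_i)\le\epsilon_i\log t_i$ is bounded, this gives $U_i\le p\sigma^2\log(T_i/t_i)+C$.

There are $O(\log\log T)$ epochs, and the logarithms telescope. By Theorem 7, the exceptional rounds contribute $O(1)$. Hence $\mathbb E\sum_{t\le T}u_t^2\le p\sigma^2\log T+C\log\log T$, and Proposition 1 completes the proof. ∎

Definition 1 is one-sided, whereas earlier guarantees also limit over-coverage. This can be added at a constant cost. The proof is in Appendix B.

**Proposition 9.** *A modification of HCP satisfies the regret bound of Theorem 8 and guarantees, on every sequence and for all $t$ and $j$,*
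$$0\le W_{t,j}\le\sqrt t\,\big(\log^2(t+1)+5N^{3/2}\big).$$

**Remark 3.** BCP needs $O(N+\log t)$ operations per round. HCP needs the principal eigenfunction of a domain of dimension $m-1$ once per epoch. This function has a closed form for two groups, but we do not claim that it can be computed in time polynomial in $N$.

## 5 A Matching Lower Bound

We first show that any process that stays in the orthant must accumulate squared drift at the rate $p\sigma^2\log T$. The drift may have either sign.

**Lemma 10.** *Let $(g_t,e_t)$ be adapted to a filtration $(\mathcal F_t)$, with $e_t\in\{\alpha,\alpha-1\}$ and with $g_t$ distributed as under $\mu$ given $\mathcal F_{t-1}$. Let $\mathcal G_t\subseteq\mathcal F_t$ be a $\sigma$-field containing $\mathcal F_{t-1}$ and $\sigma(g_t)$, and let $u_t=\mathbb E[e_t\mid\mathcal G_t]$. If $W_t\ge0$ almost surely for all $t\le T$, where $T\ge16$, then*
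$$U:=\mathbb E\sum_{t=1}^Tu_t^2\ge p\sigma^2\log T-C\log\log T .$$

*Proof.* We evaluate $\phi=\log h_\Sigma$ at a point shifted slowly into the cone. Set
$$\delta=\frac1{\log T},\qquad a_t=\delta\sqrt{t+\delta^{-6}},\qquad b_t=a_t-a_{t-1},\qquad\omega=\frac{\nu}{\nu_{\min}} .$$
Then $a_t\ge4$ and $b_t\le\delta/(2\sqrt t)$. Comparison with integrals gives
$$\sum_{t=1}^Tb_t^2\le\delta,\qquad\sum_{t=1}^Ta_t^{-4}\le\delta^2,\qquad\sum_{t=1}^Ta_t^{-3}\le2. \tag{13}$$
Let $\Psi_t=\phi(W_t+a_t\omega)$. By Lemma 5(a) and homogeneity,
$$\Psi_T-\Psi_0\ge p\log(a_T/a_0)\ge\tfrac p2\log T-3p\log\log T. \tag{14}$$

Fix $t$. Put $y=W_{t-1}+a_t\omega$, so that $d(y)\ge a_t$. Let $Q=\nabla\phi(y)^\top\Sigma\nabla\phi(y)$ and $\bar u_t=\mathbb E[u_t^2\mid\mathcal F_{t-1}]^{1/2}$. Taylor's formula, together with (2), (4), Lemma 5(b) and the Cauchy–Schwarz inequality, gives
$$\mathbb E[\phi(y+e_tg_t)-\phi(y)\mid\mathcal F_{t-1}]\le\bar u_t\sqrt Q-\frac{\sigma^2}2Q+C\bar u_ta_t^{-2}+Ca_t^{-3}.$$
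Since $\nu=\mathbb Eg_t$, we have $\langle\nabla\phi(y),\nu\rangle\le\sqrt Q$. A second use of Taylor's formula then gives
$$\phi(y)-\phi(y-b_t\omega)\le Cb_t\sqrt Q+Cb_t^2 .$$
We add the two bounds and maximize over $Q\ge0$:
$$\mathbb E[\Psi_t-\Psi_{t-1}\mid\mathcal F_{t-1}]\le\frac{(\bar u_t+Cb_t)^2}{2\sigma^2}+C\big(\bar u_ta_t^{-2}+a_t^{-3}+b_t^2\big).$$
Summing over $t$ and using (13) and the Cauchy–Schwarz inequality, we get
$$\mathbb E[\Psi_T-\Psi_0]\le\frac U{2\sigma^2}+C\sqrt{\delta U}+C .$$
If $U\ge p\sigma^2\log T$, there is nothing to prove. Otherwise $\delta U\le p\sigma^2$, and comparison with (14) proves the lemma. ∎

The next theorem shows that this cost adds to the cost of learning.

**Theorem 11.** *Fix a law $\mu$ as in Assumption 2 and let $T\ge16$. For every exactly valid algorithm, even one that knows $\mu$ and $T$, there are continuous $F_1,\dots,F_k$ such that*
$$R_T\ge(k+p)\,\sigma^2\log T-C\log\log T .$$
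*For arbitrary algorithms, the same statement holds with $k$ in place of $k+p$.*

*Proof.* We may assume that $T$ is large. Divide $[0,1]$ into $M=\lceil\log^2T\rceil$ equal bins. Independently for each stratum $z$, draw bin probabilities $P^z$ from the Dirichlet$(1,\dots,1)$ law, and let $F_z$ be uniform within each bin. It suffices to bound the regret averaged over this prior, which we denote by $\bar R_T$.

Let $\mathcal F_t$ be generated by the algorithm's random seed and the data through round $t$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $(g_t,z_t)$. With $u_t=\mathbb E[e_t\mid\mathcal G_t]$, the posterior mean of $F_{z_t}(q_t)$ is $v=1-\alpha+u_t$. Thus, with $U$ as in Lemma 10,
$$\bar R_T=U+\mathbb E\sum_{t=1}^T\operatorname{Var}\big(F_{z_t}(q_t)\mid\mathcal G_t\big).$$

Given $\mathcal G_t$, the vector $P^{z_t}$ is Dirichlet with total parameter $n_t+M$. Denote its mean by $\pi$. We have $F_{z_t}(q_t)=\sum_b\theta_bP^{z_t}_b$, where $\theta_b$ is the fraction of bin $b$ to the left of $q_t$. At most one $\theta_b$ lies outside $\{0,1\}$. The Dirichlet covariance formula and the bound $v(1-v)\ge\sigma^2-|u_t|$ give
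$$\operatorname{Var}\big(F_{z_t}(q_t)\mid\mathcal G_t\big)=\frac{\sum_b\theta_b^2\pi_b-v^2}{n_t+M+1}\ge\frac{\sigma^2-|u_t|-\frac14\max_b\pi_b}{n_t+M+1}.$$

We bound the two negative terms in turn. First, $\max_b\pi_b\le\mathbb E[\max_bP_b^{z_t}\mid\mathcal G_t]$, and the pair $(z_t,n_t)$ is independent of the prior draw. For each $z$,
$$\mathbb E\max_bP_b^z\le\Big(\mathbb E\sum_b(P_b^z)^2\Big)^{1/2}=\sqrt{\frac2{M+1}}\le\frac2{\log T}.$$
Second, $\sum_t(n_t+M+1)^{-2}\le k/M$, so
$$\mathbb E\sum_t\frac{|u_t|}{n_t+M+1}\le\sqrt{\frac{kU}M}\le\frac U{\log T}+k .$$
Combining these bounds, we obtain
$$\bar R_T\ge\Big(1-\frac1{\log T}\Big)U+\Big(\sigma^2-\frac1{\log T}\Big)\mathbb E\sum_{t=1}^T\frac1{n_t+M+1}-k .$$

If stratum $z$ occurs $T_z$ times, the last sum is at least $\sum_z\log(1+T_z/(M+1))$. By Chebyshev's inequality, $T_z\ge cT$ with probability $1-O(1/T)$. The expectation of the sum is therefore at least $k\log T-C\log\log T$. Lemma 10 now gives the first statement, and $U\ge0$ gives the second. ∎

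Theorems 8 and 11 determine the minimax regret.

**Corollary 12.** *For every law $\mu$ as in Assumption 2,*
$$\inf_{\text{exactly valid}}\ \sup_{F_1,\dots,F_k}R_T=\alpha(1-\alpha)\,\big(k+p(\Sigma)\big)\log T\pm O(\log\log T),$$
*and HCP attains this value for all $\mu$ simultaneously.*

**Remark 4.** Without the constraint, the minimax regret is $k\sigma^2\log T\pm O(\log\log T)$, by Theorem 11 and Proposition 1 with $u_t=0$. The price of exact validity is therefore $p\sigma^2\log T$ to leading order. Lemma 10 also applies to any fixed $F_1,\dots,F_k$, so even a learner that knows the entire distribution must pay it.

## 6 Examples

Let $\rho_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$ be the normalized overlap of groups $i$ and $j$. The following bounds are proved in Appendix C.

**Proposition 13.** *For every nonempty set $J$ of groups,*
$$\sum_{j\in J}\frac1{\sum_{i\in J}\rho_{ij}}\ \le\ p\ \le\ \min\Big\{N,\ \frac{18\log(2N)}{\nu_{\min}}\Big\}.$$

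**Disjoint groups.** The lower bound equals $N$, so $p=N$ and BCP has the optimal constant.

**Two groups.** If $\rho_{12}<1$, then $\Sigma^{-1/2}\mathcal K$ is a planar wedge whose inward unit normals have inner product $\rho_{12}$. Its angle is $\arccos(-\rho_{12})$, and hence
$$p=\frac{\pi}{\arccos(-\rho_{12})}.$$
For two independent attributes, each held by half of the population, $\rho_{12}=1/2$ and $p=3/2$.

**Large groups.** If each group contains a fixed fraction of the population, then $p=O(\log N)$. Protecting exponentially many such groups costs only linearly more than protecting one.

**Nested groups.** Let group $j$ be the lowest fraction $j/N$ of the population by some continuous attribute. Although $\nu_{\min}=1/N$, we show in Appendix C that $p=\Theta(\log N)$ as $N\to\infty$.

## 7 Conclusion

We studied online prediction sets that must never under-cover any of $N$ overlapping groups, on any sequence. We showed that this requirement adds $\alpha(1-\alpha)\,p\log T$ to the minimax regret, where $p$ is the exponent of a cone determined by the pairwise overlaps. A simple barrier rule pays at most $N$ in place of $p$ for arbitrary group sequences. A rule based on the harmonic function of the cone attains $p$ without prior knowledge, and falls back to the full set only finitely often in expectation. Our regret bounds concern stochastic scores. Two questions remain: whether the optimal constant can be attained in polynomial time, and what it becomes when the score distributions drift.

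## A Proof of Lemma 5

**(a)** A path of $B$ that keeps $w+B$ in $\mathcal K$ also keeps $w+v+B$ in $\mathcal K$. Hence $S_t(w+v)\ge S_t(w)$, and the claim follows from Proposition 4.

**(b)** The open ball in $\mathcal V$ of radius $d(w)$ around $w$ lies in $\mathcal K$. After the change of variables $\Sigma^{-1/2}$, the function $h$ is therefore positive and harmonic on a ball of radius $d(w)/\|\Sigma\|^{1/2}$. Harnack's inequality and the interior derivative estimates for harmonic functions give, in the original variables, $\|\nabla^ah(w)\|\le Ch(w)d(w)^{-a}$. Differentiating $\log h$ proves the claim.

**(c)** Let $v$ be the $j$-th column of $\Sigma$ divided by $\Sigma_{jj}$. Then $v\in\mathcal V$, $v\ge0$ and $v_j=1$. The process $B_s^\perp=B_s-B_{s,j}v$ is uncorrelated with $B_{\cdot,j}$, and hence independent of it. With $X_s=w_j+B_{s,j}$, we have
$$w+B_s=(w-w_jv)+B_s^\perp+X_sv .$$
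For a positive path $Y$, let $A(Y)$ be the event that $(w-w_jv)+B_s^\perp+Y_sv\in\mathcal K$ for all $s\le t$. Fix $\delta>0$. Replacing $w$ by $w+\delta v$ leaves $w-w_jv$ unchanged.

Let $Y$ and $Y'$ be three-dimensional Bessel processes run at speed $\Sigma_{jj}$, started at $w_j$ and $w_j+\delta$. We drive both by the same standard Brownian motion $\beta$, independent of $B^\perp$, so each solves
$$dY_s=\sqrt{\Sigma_{jj}}\,d\beta_s+\Sigma_{jj}\,ds/Y_s .$$
Their difference satisfies $d(Y'-Y)=-\Sigma_{jj}(Y'-Y)\,ds/(YY')$. Thus $Y\le Y'\le Y+\delta$. Since $v\ge0$, we get $A(Y)\subseteq A(Y')$.

Brownian motion killed at zero is related to the Bessel process by
$$\mathbb E[H(X);\ X>0\text{ on }[0,t]]=w_j\,\mathbb E[H(Y)/Y_t]$$
for every nonnegative functional $H$ of the path up to time $t$; see [18]. Let $\tau$ be the exit time of $w+B$ from $\mathcal K$. Applying this relation twice gives
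$$S_t(w+\delta v)=(w_j+\delta)\,\mathbb E\frac{\mathbf 1_{A(Y')}}{Y'_t}\ge(w_j+\delta)\,\mathbb E\frac{\mathbf 1_{A(Y)}}{Y_t+\delta}=\Big(1+\frac\delta{w_j}\Big)\mathbb E\Big[1-\frac{\delta}{X_t+\delta};\ \tau>t\Big].$$
By the Markov property at time $t/2$,
$$\mathbb E\Big[\frac\delta{X_t+\delta};\ \tau>t\Big]\le S_{t/2}(w)\,\sup_{x\in\mathbb R}\mathbb E\frac{\delta}{|x+B_{t/2,j}|+\delta}.$$
The supremum tends to zero, because the density of $B_{t/2,j}$ is $O(t^{-1/2})$. The right side is therefore $o(t^{-p/2})$.

Multiplying by $t^{p/2}$ and letting $t\to\infty$, we obtain $h(w+\delta v)\ge(1+\delta/w_j)h(w)$. Letting $\delta\to0$ gives $\langle\nabla\phi(w),v\rangle\ge1/w_j$, which is the claim.

**(d)** The two matrices have the same range and the same cone. If $m=1$, both exponents equal $1$. Otherwise, let $\epsilon=\|\Sigma'-\Sigma\|$. The map $A=\Sigma'^{-1/2}\Sigma^{1/2}$ sends $\Sigma^{-1/2}\mathcal K$ onto $\Sigma'^{-1/2}\mathcal K$, and both $A$ and $A^{-1}$ are within $C\epsilon$ of the identity.

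The induced map $y\mapsto Ay/|Ay|$ of the sphere is bi-Lipschitz with constant $1+C\epsilon$. It changes each Rayleigh quotient, and hence $\lambda_1$, by a factor between $(1+C\epsilon)^{-1}$ and $1+C\epsilon$. The claim follows because $p$ is a smooth function of $\lambda_1>0$. ∎

## B Proof of Proposition 9

We divide the rounds between HCP and a backup rule. Each sees only its own rounds and keeps its own surplus, $Z$ for HCP and $Z'$ for the backup, so $W=Z+Z'$. Round $t$ goes to HCP if $\max_jZ_j\le\Gamma_t:=\sqrt t\log^2(t+1)$ before the round, and to the backup otherwise. After round $t$, we then have $0\le Z_j\le\Gamma_t+1$.

**The backup rule.** The backup keeps a virtual surplus $\widetilde Z$, initially zero. It sets $\tilde e=\alpha$ if $\langle\widetilde Z,g_t\rangle\le0$ and $\tilde e=\alpha-1$ otherwise, and adds $\tilde eg_t$ to $\widetilde Z$. Each step increases $|\widetilde Z|^2$ by at most $N$. Hence $|\widetilde Z_j|\le D:=\sqrt{Nt}$ through round $t$.

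The backup issues the full set if $\tilde e=\alpha$, or if the current point belongs to a group with $Z'_j<1$. Otherwise it issues the empty set. Thus $Z'\ge0$.

Call a round an *override* if $\tilde e=\alpha-1$ but the full set is issued. Charge it to a group of the current point with $Z'_j<1$. At any time, $Z'_j-\widetilde Z_j$ is the number of overrides so far on members of group $j$. As in [22, 15], we examine the last override charged to $j$ through round $t$. Fewer than $1+D$ overrides on members of $j$ precede it, so at most $D+2$ are charged to $j$ in total. It follows that $Z'_j\le D+N(D+2)$. Adding the bound on $Z_j$ proves the stated bound on $W_{t,j}$.

**Regret.** Each round is assigned before its data are seen, and HCP receives infinitely many rounds because $\Gamma_t\to\infty$. Under Assumptions 1 and 2, HCP therefore receives an i.i.d. stream, and Theorem 8 bounds its regret. It remains to show that the backup receives finitely many rounds in expectation.

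Index $Z_n$ and $u_n$ by HCP's own clock. Round $t$ can go to the backup only if $\max_{n\le t}\max_jZ_{n,j}>\Gamma_t$. Let $t$ be large, and choose $i$ with $t_i<t\le t_{i+1}$. By (5), epochs $i-1$ and $i$ are both good except with probability $O(t^{-2})$.

Suppose that one of these two epochs is good, and condition on the history up to any of its rounds. By (6) and $L\le N$, the expected remaining sum of $(1+d)^{-5/2}$ in the epoch is at most $C$. Hence the expected number of remaining fallback rounds is at most $C(i+3)^{5/2}$. Using also (7) and $0\le\Phi\le C\log t$, the expected remaining sum of $u_n^2$ in the epoch is at most $K=C\log t$.

Apply Markov's inequality each time the running sum passes a multiple of $2K+1$. This shows that the sum over the epoch exceeds $\ell(2K+1)$ with probability at most $2^{-\ell}$. We take $\ell=\lceil2\log_2t\rceil$. Then, except with probability $O(t^{-2})$, the sum of $u_n^2$ over the two epochs is at most $C\log^2t$. At most $t_{i-1}\le\sqrt t$ rounds precede them, so on this event
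$$\sum_{n\le t}u_n\le C\sqrt t\log t .$$

Finally, $Z_{n,j}-\sum_{l\le n}g_{l,j}u_l$ is a martingale with increments bounded by $1$. By the maximal form of Azuma's inequality, it stays below $2\sqrt{t\log t}$ for all $n\le t$, except with probability $t^{-2}$. For large $t$, the two bounds add up to less than $\Gamma_t$. Round $t$ therefore goes to the backup with probability $O(t^{-2})$, which is summable. ∎

## C Bounds on the Cone Exponent

**Lower bound in Proposition 13.** Removing groups can only increase the survival probability, so by Proposition 4 it cannot increase $p$. We may therefore assume that $J$ contains all the groups. Let $x_j=\Sigma_{jj}^{-1/2}$ and $w=\Sigma x$. Then $w_j=\Sigma_{jj}^{1/2}\sum_i\rho_{ij}>0$, so $w\in\mathcal K$. By (4) and Lemma 5(c),
$$p=\sum_jx_j(\Sigma\nabla\phi(w))_j\ge\sum_j\frac{x_j\Sigma_{jj}}{w_j}=\sum_j\frac1{\sum_i\rho_{ij}} .$$

**Upper bounds in Proposition 13.** We use a consequence of Slepian's inequality [19]. Suppose that a continuous centered Gaussian process has nonnegative covariances, and that its index set is divided into finitely many blocks. Then the probability that it stays above given levels everywhere is at least the product of the corresponding probabilities for the blocks. This applies to the process $(B_{s,j})$.

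Dividing by coordinates gives $S_t(w)\ge ct^{-N/2}$ for $t\ge1$, so $p\le N$.

Next, let $A$ be the event that $B_s\ge0$ for all $s\in[1,2]$. Divide time into $[0,1]$ and the intervals $[2^a,2^{a+1}]$. Brownian scaling gives $S_{2^n}(w)\ge c\,\mathbb P(A)^n$, and hence
$$p\le2\log_2\big(1/\mathbb P(A)\big). \tag{15}$$

To bound $\mathbb P(A)$, put $x=2\sqrt{\log(2N)}$. Each $B_{\cdot,j}$ falls below $-x\sqrt{\nu_j}$ during $[0,2]$ with probability at most $e^{-x^2/4}=1/(2N)$. The vector $y=x\nu/\sqrt{\nu_{\min}}$ satisfies $y_j\ge x\sqrt{\nu_j}$. So $A$ has probability at least $1/2$ under the law $\mathbb Q$ of the shifted process $B_s+\min\{s,1\}y$.

Since $\langle\theta,\nu\rangle^2\le\theta^\top\Sigma\theta$ for all $\theta$, we have $\nu^\top\Sigma^{-1}\nu\le1$. The Cameron–Martin formula then gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\tfrac12y^\top\Sigma^{-1}y\le2\log(2N)/\nu_{\min}.$$
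By data processing, this divergence is at least $\mathbb Q(A)\log(1/\mathbb P(A))-\log2$. Hence $\log(1/\mathbb P(A))\le6\log(2N)/\nu_{\min}$, and (15) completes the proof. ∎

**Nested groups.** Here $\Sigma_{ij}=\min\{i,j\}/N$. Let $J$ consist of the powers of $4$ up to $N$. Groups $4^a$ and $4^b$ have overlap $2^{-|a-b|}$, so each denominator in Proposition 13 is at most $3$. Thus $p\ge\frac13\log_4N$.

For the upper bound, we may write $B_{s,j}=\mathcal S(j/N,s)$ for a Brownian sheet $\mathcal S$; see [8] for related estimates. Let $c_0$ be the probability that $\mathcal S\ge0$ on $[1,2]^2$. It is positive, because $\mathcal S-\mathcal S(1,1)$ is almost surely bounded on that square and independent of $\mathcal S(1,1)$. Divide the groups into the blocks $2^a\le j<2^{a+1}$. Scaling and Slepian's inequality give $\mathbb P(A)\ge c_0^{1+\log_2N}$. By (15), $p=O(\log N)$. ∎
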